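# Stochastic Strongly Convex Optimization in an Arbitrary Norm: Beyond the Prox-Function Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study unconstrained minimization, to accuracy $\varepsilon$, of a function that is $\mu$-strongly convex in an arbitrary norm on $\mathbb R^n$. It is accessed through a stochastic $(\delta,L)$-oracle with variance $\sigma^2$ in the dual norm. Complexity bounds based on a prox-function contain the noise term $V^2\sigma^2/(\mu\varepsilon)$, and $V^2\ge n$ for every prox-function in the maximum norm. We construct a method that, for $\delta=0$ and in every norm, has the noise term $n^{11/13}\sigma^2/(\mu\varepsilon)$, at the price of an additive term $n(L/\mu)^2$. A power of $n$ is still saved if $\delta\le\varepsilon n^{-1/2-c}$ for a fixed $c>0$. Two lower bounds are proved for $L/\mu\ge12n$. If the bias is of order $\varepsilon$ and may depend on earlier calls, then the factor $n$ is necessary in the maximum norm. Without bias, a factor $n^{1/3}$ is necessary in some norms. These estimates hold up to logarithmic factors.

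Since the invention of mirror descent [1], stochastic first-order methods have been fitted to a norm by choosing a prox-function. The size of this function enters their complexity. For convex problems this is often unavoidable: on an $n$-dimensional cube every method pays a factor $n$ [1, 2], and in online optimization a suitable prox-function is nearly optimal in every geometry [3]. For strongly convex problems the evidence is mixed. Empirical risk minimization with strongly convex Lipschitz losses, which sees whole sampled functions, has no geometric factor in any norm [4, 5]. Neither does the asymptotic error of averaged stochastic approximation on a fixed, sufficiently regular problem [6] (see also [7]). Yet the guarantees for stochastic gradient methods that are uniform over the class all contain such a factor. We ask whether the best prox-function gives its true size.

Let $E=\mathbb R^n$, $n\ge2$, carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The problem is

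$$f^*=\min_{x\in E}f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex in this norm and its minimizer satisfies $\|x^*\|\le R$. Following [8, 9], we assume that a call at $x$ returns a random pair $(F,G)$. Its mean $(f_\delta,g)$ defines an affine function $l_x(v)=f_\delta+\langle g,v-x\rangle$, and

$$0\le f(v)-l_x(v)\le\frac L2\|v-x\|^2+\delta\quad\forall v\in E,\qquad \mathbb E\|G-g\|_*^2\le\sigma^2.\tag{2}$$

The oracle is *stationary* if the law of its answer depends only on $x$, as in [8]. It is *adaptive* if this law may also depend on everything that happened before the call, as with a warm-started inner solver. In that case the expectations in (2) are conditional. A method *solves* (1) if its output satisfies $\mathbb P\{f(\hat x)-f^*\le\varepsilon\}\ge3/4$ for every admissible function and oracle. We write

$$\kappa=\frac L\mu\ge1,\qquad \nu=\frac{\sigma^2}{\mu\varepsilon}.$$

Let $d$ be a 1-strongly convex function with $0\le d(x)\le V^2\|x\|^2/2$. Restarted methods with the prox-function $d$ have the noise term $V^2\nu$; see [10, 11] for unbiased oracles. Gasnikov and Dvurechensky [8], building on [12], obtained this term for an inexact oracle and a Euclidean norm, where the costs of bias and noise add. By John's theorem [13], $V^2=n$ is available in every norm. In $\ell_\infty^n$ nothing smaller is possible, since the mean of $d$ over the vertices of the cube is at least $n/2$. To our knowledge, $n\nu$ has been the best uniform estimate of the noise term in this norm.

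Up to logarithmic factors, our results are as follows.

(1) In every norm, for adaptive oracles with $\delta\le10^{-3}\varepsilon$, Algorithm 3 solves (1) in

$$\min\left\{n,\;n^{11/13}+n^{9/7}(\delta/\varepsilon)^{4/7}\right\}\nu+n\kappa^2$$

calls (Theorem 1). Thus, for unbiased oracles in $\ell_\infty^n$, the estimate given by the best prox-function is too large by a power of $n$ once $\nu$ is large.

(2) In $\ell_\infty^n$, for $\kappa\ge12n$ and adaptive oracles with $1/n\lesssim\delta/\varepsilon\le1$, every method needs $n(\delta/\varepsilon)\nu$ calls (Theorem 2). In this model the costs of bias and noise do not add: a bias below the target accuracy can multiply the noise term by a power of $n$.

(3) For $\kappa\ge12n$, there is a norm in which every method needs $n^{1/3}\nu$ calls, even for stationary oracles with $\delta=0$ (Theor 3). Hence the dimension-free asymptotics of [6] is not uniform over the class.

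The improvement in (1) concerns the noise-dominated regime. The term $n\kappa^2$ is worse than the deterministic term of accelerated methods, and the logarithmic factors are large. For $\delta=0$, the exact exponent of $n$, which lies between $1/3$ and $11/13$, remains open. We do not know whether Theorem 2 holds for stationary oracles.

The main idea is that the unknown objective can take over the prox-function's job of absorbing noise. We add a small multiple $\rho f$ to the auxiliary problems of an intermediate gradient method and handle it by stochastic gradient steps, as in gradient sliding [14]. The noise of these steps is scaled by $\rho$, so they cost only $n\rho^2\nu$ calls. The added term absorbs the error of each outer mini-batch, provided the batch has size $\nu/\rho$. This is useful only if the number of outer iterations is much smaller than $n$. We achieve this by Gaussian smoothing [15] and by an acceleration argument related to [16–18]. The shape of the Gaussian is learned beforehand by a first-order relative of the online Newton methods of [19, 20].

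We first describe one stage of the method in normalized form:

$$\mu=1,\quad L=\kappa,\quad \|x^*\|\le1,\quad f^*=0,\quad \delta\le10^{-3}.\tag{3}$$

Its aim is a point with $f\le1/72$. Choose John's Euclidean norm $|\cdot|$, so that

$$\|x\|\le|x|\le\sqrt n\,\|x\|,\qquad |g|\le\|g\|_*.$$

For $B\succ0$, put $|x|_B^2=\langle Bx,x\rangle$. The letter $Z$ denotes a standard Gaussian vector. Set

$$\lambda=C_0\ln(n\kappa),\quad D=\lambda^3n,\quad \rho=2\lambda^2\max\{n^{-1/13},(n\delta^2)^{1/7}\},\quad s^2=\sigma^2+\frac{\kappa^2}{\rho^2}.\tag{4}$$

Here $C_0$ is a sufficiently large absolute constant. Until Algorithm 3, the constants in $O(\cdot)$ do not depend on $C_0$, and we assume that $\rho\le1$.

Minimizing the upper bound in (2) over $v$ gives $\|g\|_*^2\le2\kappa(f(x)+\delta)$. Using this at $x=x^*$, we get $f(v)\le\kappa\|v-x^*\|^2+2\delta$. Consequently,

$$f(x)\le3\kappa(1+\|x\|)^2,\qquad \|g\|_*\le3\kappa(1+\|x\|).\tag{5}$$

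Every query below has the form $z+u$, where $\|z\|\le1$ and $u$ is a centered Gaussian vector with $\mathbb E|u|^2\le1$. Each fixed moment of $|u|$ is then $O(1)$. In particular, $\mathbb E\|G\|_*^2=O(s^2)$.

**Lemma 1.** *Let $W\ge0$ and $\mathbb EW(Z)^2=O(\kappa^2)$. If $|e|\le1$ and $|h|\le\rho/(2\lambda)$, then*

$$|\mathbb E\,W(Z)\langle e,Z\rangle|\le\lambda\,\mathbb EW(Z)+1,\qquad \mathbb EW(Z+h)\ge(1-\rho)\,\mathbb EW(Z)-\frac1\lambda.$$

**Proof.** Let $\zeta$ be a standard normal component of $Z$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,W(Z)(1+|\zeta|)\mathbf 1_{|\zeta|>\lambda}=O(\kappa e^{-\lambda^2/8})\le1/\lambda.$$

This gives the first bound. For the second, write $\mathbb EW(Z+h)=\mathbb E\,W(Z)e^{\langle h,Z\rangle-|h|^2/2}$. The exponential is at least $1-\rho$ when $|\langle h,Z\rangle|\le\lambda|h|$. ∎

The next inequality is a standard consequence of convex duality (cf. [21]). It holds in every norm and contains no geometric constant.

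**Lemma 2.** *Let $\bar\xi$ be the average of $b$ martingale differences with $\mathbb E\|\xi_i\|_*^2\le S^2$. Then*

$$\mathbb E\sup_x\{\langle\bar\xi,x-x^*\rangle-\rho f(x)\}\le\frac{S^2}{2\rho b}.$$

**Proof.** The supremum $\phi(\bar\xi)$ is the conjugate of a $\rho$-strongly convex function. Hence $\phi(\xi+\xi')\le\phi(\xi)+\langle\xi',\nabla\phi(\xi)\rangle+\|\xi'\|_*^2/(2\rho)$. Start from $\phi(0)=0$, add the terms $\xi_i/b$ one at a time, and take expectations. ∎

Algorithm 1 finds a Gaussian distribution on which $f$ is moderate and whose center is at most $D$ standard deviations from $x^*$.

## ALGORITHM 1: ROUNDING

**Step 1.** Set $z=0$, $B=nI$, $N=\lceil\lambda n\rho^2s^2\rceil$, $\beta=1/(\rho s^2)$, $\omega=8\lambda D$, and $\eta=\omega\beta/2$. Draw $t$ uniformly from $\{0,\dots,N-1\}$.

**repeat $t$ times**

**Step 2.** Draw $Z$, set $u=B^{-1/2}Z$, and obtain $G$ at $X=z+u$.

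**Step 3.** Compute

$$B_1=B+\beta(Gu^TB+BuG^T)+2\beta^2|Z|^2GG^T,\qquad B_2=B_1+\frac{\eta^2}{\omega}GG^T.$$

**Step 4.** Replace $z$ by $z^+=\operatorname{argmin}_{\|v\|\le1}\{2\eta\langle G,v\rangle+|v-z|_{B_2}^2\}$.

**Step 5.** Replace $B$ by $B_2+\gamma I$, where $\gamma\ge0$ is the least number with $\operatorname{tr}(B_2+\gamma I)^{-1}\le1$.

**end repeat.** Output $(z,B)$.

**Lemma 3.** *The output satisfies $\|z\|\le1$, $B\succ0$, and $\operatorname{tr}B^{-1}\le1$. With probability $1-O(1/\lambda)$,*

$$|z-x^*|_B\le D,\qquad \mathbb E_Zf(z+B^{-1/2}Z)\le\lambda/\rho.\tag{6}$$

**Proof.** Put $p=\beta|Z|B^{-1/2}G$ and $e=Z/|Z|$. Then

$$B^{-1/2}B_1B^{-1/2}=(I+pe^T)(I+ep^T)+pp^T.$$

This matrix is positive semidefinite, and its determinant is $(1+a)^2+|p|^2\ge1+2a+2a^2>0$, where $a=\langle p,e\rangle=\beta\langle G,u\rangle$. Thus $B_1\succ0$ and

$$\ln\det B_1-\ln\det B\ge\ln(1+2a+2a^2)\ge2a-2a^2.\tag{7}$$

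Let $J=e^\lambda$, so that $J\ge\omega\ge8n$. Consider the potential

$$\Psi=|z-x^*|_B^2+\omega\left[\operatorname{tr}(B/J)-\ln\det(B/J)\right].$$

Since $r-\ln r\ge r/2$, we have $\Psi\ge|z-x^*|_B^2+\omega\operatorname{tr}B/(2J)$. Initially, $\Psi=O(\omega\lambda n)$. Note that $\omega\lambda n=8D^2/\lambda$.

We examine one iteration that starts with $\Psi\le D^2$, and we put $w=z-x^*$. Step 5 does not increase $\Psi$: while the trace constraint is violated, the derivative of $\Psi$ in $\gamma$ is at most $4n+\omega n/J-\omega<0$. Step 4 gives

$$|z^+-x^*|_{B_2}^2\le|w|_{B_2}^2-2\eta\langle G,w\rangle+\eta^2\langle G,B_2^{-1}G\rangle.$$

The last term is at most $\omega(\ln\det B_2-\ln\det B_1)$. Combining this with (7), we find

$$\Psi^+-\Psi\le-2\eta\langle G,w\rangle-4\eta\langle G,u\rangle+2\beta\langle G,w\rangle\langle Bu,w\rangle+\frac{4\eta}J\langle G,Bu\rangle+\mathcal R,\tag{8}$$

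where

$$\mathcal R=\left(2\beta^2|Z|^2+\frac{\eta^2}\omega\right)\left(\langle G,w\rangle^2+\frac\omega J|G|^2\right)+2\omega\beta^2\langle G,u\rangle^2.$$

By (5) and $\|w\|\le2$, we have $\mathbb E\mathcal R=O(\omega\beta^2s^2)=O(\eta/\rho)$. Since $\operatorname{tr}B\le JD$, the fourth term in (8) has mean $O(\eta\kappa\sqrt{D/J})=O(\eta)$.

In the first three terms we may replace $G$ by its conditional mean $g=g(X)$. Define

$$W_1=\langle g,X-x^*\rangle+1,\qquad W_2=\langle g,u\rangle+f(z)+1.$$

By (2), both are at least $f(X)\ge0$. By (5), both have second moment $O(\kappa^2)$. Moreover,

$$\langle g,w\rangle=W_1-W_2+f(z),\qquad \langle Bu,w\rangle=\langle Z,B^{1/2}w\rangle,\qquad 2\beta|B^{1/2}w|\le2\beta D=\frac\eta{2\lambda}.$$

Lemma 1 bounds the mean of the third term by $\frac\eta2(\mathbb EW_1+\mathbb EW_2)+\eta$. The first three terms together therefore have mean at most

$$-\tfrac32\eta(\mathbb EW_1+\mathbb EW_2)+2\eta f(z)+5\eta\le-\eta\,\mathbb Ef(X)+5\eta,$$

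where we used $f(z)\le\mathbb Ef(X)$. Thus

$$\mathbb E\Psi^+-\Psi\le-\eta\,\mathbb Ef(X)+O(\eta/\rho).$$

Imagine running $N$ iterations, stopped as soon as $\Psi>D^2$. Observe that $\omega\lambda n/2\le\eta N/\rho\le\omega\lambda n$. Summing the last inequality shows that the expected final potential is $O(D^2/\lambda)$, so stopping has probability $O(1/\lambda)$. It also shows that the sum of the values $\mathbb E_Zf(X)$ before stopping has expectation $O(N/\rho)$. Markov's inequality now gives (6) for a uniformly chosen iteration. ∎

Algorithm 2 starts from the output $(z,B)$ of Algorithm 1. As in intermediate methods [8, 12], the extrapolation parameter $\tau$ may exceed the weight $a$ of an iteration. This limits the accumulation of the bias.

## ALGORITHM 2: SMOOTHED INTERMEDIATE METHOD

**Step 1.** Set $H=B+(D^2/n)I$, $y=z$, $A=A_0=\rho/\lambda^2$, and

$$K=\lceil\lambda n\rho^3\rceil,\quad b=\lceil\lambda s^2/\rho\rceil,\quad \tau=\max\{1/K,\lambda\delta\},\quad \Delta=D\sqrt{\lambda/K}.$$

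**repeat $K$ times**

**Step 2.** Let $\hat g$ be the average of the gradient answers at $b$ independent copies of

$$X(Z)=\frac{Ay+\tau z+A_0H^{-1/2}Z}{A+\tau}.$$

**Step 3.** Set $v_0=z$. For $i=0,1,\dots$, obtain $G_i$ at $v_i$ and compute

$$q_i=(1-\rho)\hat g+2\rho G_i,\qquad v_{i+1}=\operatorname*{argmin}_{\|v\|\le1}\left\{\frac{\langle q_i,v\rangle}{Kb}+\frac{|v-v_i|_H^2}{2\lambda D^2}\right\}.$$

Stop at the first $t$ such that $t=b$ or $|v_t-z|_H>\Delta$.

**Step 4.** Put $a=t/(Kb)$ and $\bar v=t^{-1}\sum_{i<t}v_i$. Replace $(A,y,z)$ by

$$A^+=A+a,\qquad y^+=\frac{Ay+a\bar v}{A+a},\qquad z^+=\frac{z+v_t}2.$$

**end repeat.** Output $y$.

**Lemma 4.** *If (6) holds, then the output satisfies $f(y)\le1/72$ with probability $1-O(1/\lambda)$.*

**Proof.** From (4), we have $\Delta\le\lambda^3\sqrt n\,\rho^{-3/2}$, $\rho^{13/2}\ge2\lambda^5/\sqrt n$, and $\rho^{7/2}\ge2\lambda^7\sqrt n\,\delta$. For both possible values of $\tau$, these give

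$$\tau\le1,\qquad \frac{\tau\Delta}{A_0}\le\frac\rho{2\lambda}.\tag{9}$$

Define

$$Y=y+\frac{A_0}AH^{-1/2}Z,\qquad P=A\,\mathbb E_Zf(Y),\qquad \Phi=P+\frac{|z-x^*|_H^2}{\lambda D^2}.$$

Initially, $|z-x^*|_H^2\le5D^2$. Also, $H^{-1}\preceq B^{-1}$, so (6) and Jensen's inequality give $P\le1/\lambda$. Hence $\Phi\le6/\lambda$ at the start.

Fix one iteration. Before each call in Step 2, the history determines the affine function that the oracle would use at any point $x$. Let $l_x$ be the average of these $b$ functions; it satisfies the first part of (2). Put $g=\mathbb E_Z\nabla l_{X(Z)}$. Then $g-\hat g$ is an average of $b$ martingale differences with second moments $O(s^2)$. By Lemma 2,

$$\Xi=\sup_x\{\langle g-\hat g,x-x^*\rangle-\rho f(x)\}\ge0\quad\text{satisfies}\quad \mathbb E\,\Xi=O\!\left(\frac{s^2}{\rho b}\right)=O(1/\lambda).$$

We now bound $P^+-P$ for a fixed realization of the iteration, treating $Z$ as an integration variable. Put

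$$\tilde Y=\frac{AY+\tau\bar v}{A+\tau}=X(Z+h),\qquad h=\frac\tau{A_0}H^{1/2}(\bar v-z).$$

By (2),

$$(A+\tau)f(\tilde Y)\le Af(Y)+\tau\,l_{\tilde Y}(\bar v)+(A+\tau)\delta.$$

The function $r\mapsto(A+r)f\big((AY+r\bar v)/(A+r)\big)$ is convex. Since $a\le\tau$ and $A+\tau\le3$, it follows that

$$P^+-P\le a\left(\mathbb E_Z\,l_{\tilde Y}(\bar v)+3/\lambda\right).\tag{10}$$

The stopping rule gives $|\bar v-z|_H\le\Delta$, so $|h|\le\rho/(2\lambda)$ by (9). The function $W(Z)=f(\bar v)-l_{X(Z)}(\bar v)$ is nonnegative and has second moment $O(\kappa^2)$ by (2). Lemma 1 yields

$$\mathbb E_Z\,l_{\tilde Y}(\bar v)\le\rho f(\bar v)+(1-\rho)\,\mathbb E_Z\,l_{X(Z)}(\bar v)+1/\lambda.$$

Since $l_x(x^*)\le0$,

$$\mathbb E_Z\,l_{X(Z)}(\bar v)\le\langle g,\bar v-x^*\rangle\le\langle\hat g,\bar v-x^*\rangle+\rho f(\bar v)+\Xi.$$

Substituting into (10) and using convexity, we obtain

$$P^+-P\le\frac1{Kb}\sum_{i<t}\left[(1-\rho)\langle\hat g,v_i-x^*\rangle+2\rho f(v_i)\right]+\frac{\Xi+4/\lambda}K.$$

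The event $\{i<t\}$ is determined before $G_i$ is drawn, and $f(v_i)\le\langle\mathbb EG_i,v_i-x^*\rangle+\delta$, where the expectation is conditional. As $\delta\le1/\lambda$,

$$\mathbb E[P^+-P]\le\frac1{Kb}\,\mathbb E\sum_{i<t}\langle q_i,v_i-x^*\rangle+O\!\left(\frac1{\lambda K}\right).\tag{11}$$

Next, $H^{-1}\preceq(n/D^2)I$, so the usual inequality for the projected steps in Step 3 gives

$$\frac1{Kb}\sum_{i<t}\langle q_i,v_i-x^*\rangle\le\frac{|z-x^*|_H^2-|v_t-x^*|_H^2}{2\lambda D^2}+\frac{\lambda n}{2K^2b^2}\sum_{i<t}|q_i|^2.$$

By the parallelogram identity, the first term on the right equals

$$\frac{|z-x^*|_H^2-|z^+-x^*|_H^2}{\lambda D^2}-\frac{|v_t-z|_H^2}{4\lambda D^2}.$$

The subtracted quantity is at least $1/(4K)$ if $t<b$.

Furthermore, $\mathbb E|\hat g|^2=O(\kappa^2+s^2/b)=O(\rho^2s^2)$, and so $\mathbb E\sum_{i<t}|q_i|^2=O(b\rho^2s^2)$. Since $Kb\ge\lambda^2n\rho^2s^2$, inequality (11) becomes

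$$\mathbb E\Phi^++\frac{\mathbb P\{t<b\}}{4K}\le\Phi+O\!\left(\frac1{\lambda K}\right).$$

Sum over the $K$ iterations. The final $P$ and the fraction of iterations with $t<b$ both have expectation $O(1/\lambda)$. Each iteration with $t=b$ adds $1/K$ to $A$. Hence, with probability $1-O(1/\lambda)$, we end with $A\ge1/2$ and $P\le1/144$. Then $f(y)\le P/A\le1/72$. ∎

We now fix $C_0$ so that Algorithms 1 and 2 together succeed with probability at least $0.9$. They use

$$N+2Kb=O(\lambda^2n\rho^2s^2)=O\big(\lambda^2(n\rho^2\sigma^2+n\kappa^2)\big)$$

calls. If $\rho>1$, we instead use averaged stochastic gradient descent in the norm $|\cdot|$, projected onto $\{\|x\|\le1\}$. After $k$ steps its expected error is at most $\delta+O(\sqrt{n(\sigma^2+\kappa^2)/k})$. This is below $1/720$ for some $k=O(n(\sigma^2+\kappa^2))$, which again gives success probability $0.9$.

Return to problem (1). A *stage with center $c$ and radius $r$* is the above procedure applied to $(f(c+rx)-f^*)/(\mu r^2)$. Its oracle parameters are $\sigma/(\mu r)$ and $\delta/(\mu r^2)$. Function values are never used, so $f^*$ need not be known. Algorithm 3 combines stages by the median device of [1].

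## ALGORITHM 3: RESTARTS

**Step 1.** Set $c=0$, $r_j=2^j\sqrt{\varepsilon/\mu}$, and $j_0=\lceil\log_2(R\sqrt{\mu/\varepsilon})\rceil$.

**Step 2.** For $j=j_0,\dots,1$, run $6j$ stages with center $c$ and radius $r_j$. If one of the outputs has more than half of them within distance $r_j/3$, make it the new $c$.

**Step 3.** Run one stage with center $c$ and radius $r_0$, and return its output.

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^n$, $\varepsilon\le\mu R^2$, and $\delta\le10^{-3}\varepsilon$. For stationary and adaptive oracles, Algorithm 3 solves (1) in*

$$O\!\left(\min\left\{n,\;n^{11/13}+n^{9/7}\left(\frac\delta\varepsilon\right)^{4/7}\right\}\frac{\sigma^2}{\mu\varepsilon}\ln^6(n\kappa)+n\kappa^2\ln^2(n\kappa)\ln^2\frac{2\mu R^2}\varepsilon\right)$$

*calls. In particular, the minimum is $O(n^{11/13})$ if $\delta\le\varepsilon n^{-10/13}$.*

**Proof.** Suppose that $\|c-x^*\|\le r_j$. Conditionally on the past, each stage has error at most $\mu r_j^2/72$ with probability at least $0.9$. Its output is then within $r_j/6$ of $x^*$.

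At least half of the $6j$ stages fail with probability at most $2^{6j}0.1^{3j}=0.064^j$. Otherwise, Step 2 finds a new center within $r_j/3+r_j/6=r_{j-1}$ of $x^*$. Including Step 3, the total failure probability is at most $0.1+\sum_{j\ge1}0.064^j<1/4$.

Let $\Theta$ be the minimum in the statement. A stage with radius $r_j$ costs $O(\lambda^6\Theta\nu4^{-j}+\lambda^2n\kappa^2)$ calls, whether $\rho\le1$ or $\rho>1$. Summation over the stages completes the proof. ∎

We turn to lower bounds, which apply to all randomized methods. From now on,

$$\kappa\ge12n,\qquad \mu R^2\ge16\varepsilon,\qquad \nu\ge1,\qquad \Lambda=\ln(n\nu).\tag{12}$$

The symbols $c$ and $C$ denote positive absolute constants. By rescaling, only the ratios $\kappa$, $\nu$, $\delta/\varepsilon$, and $\mu R^2/\varepsilon$ matter, and increasing any of them enlarges the problem class.

Both proofs use the scheme of probabilistic zero-chains [22]. The function depends on $N$ independent random blocks. Every call tosses a coin $\xi$ with $\mathbb P\{\xi=1\}=q$, and the outcome $\xi=1$ discloses the next block. We compare the true run with an *ideal run*, in which answers depend only on disclosed blocks. In the ideal run, each query is independent of the undisclosed blocks, given the coins and the random bits of the method.

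The output is treated as an extra query. If the number of calls satisfies

$$T\le\min\{n\nu,\;N/(4q)\},\tag{13}$$

then, by Markov's inequality, the last block stays undisclosed with probability at least $3/4$. We will show that the two runs coincide with probability at least $3/4$, and that the error exceeds $\varepsilon$ when both events occur. Some instance then makes the method fail with probability at least $1/2$.

**Theorem 2.** *Let (12) hold and $C\Lambda/n\le\delta/\varepsilon\le1$. Every method that solves (1) in $\ell_\infty^n$ for adaptive oracles needs at least*

$$\frac{c\,n}{\Lambda^2}\cdot\frac\delta\varepsilon\cdot\frac{\sigma^2}{\mu\varepsilon}$$

*calls.*

**Proof.** Put $M=300\Lambda$ and rescale so that $\mu=1/6$ and $\varepsilon=M/180$. Let

$$b=\lceil4M^2/\delta\rceil,\qquad N=\lfloor n/b\rfloor,\qquad \theta=M/b.$$

Then $N\ge cn\delta/(\varepsilon M)$, $N\ge1$, and $\theta\le1$. Take independent random signs $\zeta_1,\dots,\zeta_n$, and divide the first $Nb$ of them into consecutive blocks of length $b$. Put $c_j=0$ for $j<N$ and $c_N=3\varepsilon$. Define

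$$S_j(g)=\sum_{i\le jb}(\zeta_ig_i-\ln\cosh g_i),\qquad \phi_k(g)=|g|^2+\ln\sum_{j=0}^ke^{S_j(g)+c_j},$$

where $|\cdot|$ is the standard Euclidean norm. The objective is the conjugate $f=\phi_N^*$.

We have $-|h|^2\le S_j''[h,h]\le0$ and $|S_j'[h]|\le2\|h\|_1$. Therefore

$$|h|^2\le\phi_k''[h,h]\le6\|h\|_1^2.$$

Thus $f$ is $1/6$-strongly convex and $n$-smooth in $\ell_\infty$. Also, $x^*=\nabla\phi_N(0)$ satisfies $\|x^*\|_\infty\le1$, and $f^*=-\phi_N(0)\le-3\varepsilon$.

Suppose that $k<N$ blocks have been disclosed. Let $e$ be the vector equal to $\zeta$ on block $k+1$ and to zero elsewhere. For a query $x$, define

$$r=\nabla\phi_k^*(x),\qquad g=r-\theta e,\qquad l_x(v)=\langle g,v\rangle-\phi_k(g)-M^2/b.$$

In the coordinates of block $k+1$, the function $\phi_k$ is just a sum of squares. Hence

$$l_x(x)=\phi_k^*(x)-2M^2/b\ge f(x)-\delta/2.\tag{14}$$

Both $r$ and $l_x(x)$ depend only on the first $k$ blocks.

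Call the query *valid* if $\phi_N(g)\le\phi_k(g)+M^2/b$. In that case $l_x\le f$. The nonnegative $n$-smooth function $f-l_x$ is at most $\delta/2$ at $x$, so its gradient there has dual norm at most $\sqrt{n\delta}$. It follows that $f(v)-l_x(v)\le\delta+n\|v-x\|_\infty^2$, which is the first part of (2) with $L=2n$.

On a valid query the oracle returns

$$F=l_x(x),\qquad G=r-\frac\xi q\,\theta e,\qquad q=\min\{1,M^2/\sigma^2\}.$$

The variance in $\ell_1$ is $M^2(1-q)/q\le\sigma^2$. On invalid queries, or if $k=N$, it returns the exact value and gradient. In the ideal run, all queries with $k<N$ are answered as if they were valid.

To estimate the probability of validity, note that

$$e^{S_j(g)-S_k(g)}=\prod_{kb<i\le jb}\big(1+\tanh(\zeta_ig_i)\big).$$

Condition on $r$. For $i$ beyond block $k+1$, the square root of the factor has mean at most 1. For $i$ in block $k+1$, we have $\zeta_ig_i=\zeta_ir_i-\theta$, and the square root has mean at most $e^{-\theta/30}$. Indeed, if $|r_i|\le1$, the factor itself has mean at most $1-\theta/\cosh^22\le1-\theta/15$. If $|r_i|>1$, the mean of its square root is at most

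$$\tfrac12\left(\sqrt{1+\tanh1}+\sqrt{1-\tanh1}\right)<0.91.$$

Therefore $\mathbb Ee^{(S_j-S_k)/2}\le e^{-M/30}$ for every $j>k$. With probability at least $1-Ne^{-M/60}$, all the differences $S_j-S_k$ are at most $-M/30$. In that case

$$\phi_N(g)-\phi_k(g)\le Ne^{3\varepsilon-M/30}=Ne^{-M/60}\le M^2/b.$$

Since $e^{-M/60}=(n\nu)^{-5}$, all $T+1$ queries are valid with probability at least $3/4$.

If the output is valid and $k<N$, then (14) gives

$$f(\hat x)\ge-\phi_k(0)-\delta/2\ge-\ln N-\varepsilon/2\ge-3\varepsilon/2.$$

Its error therefore exceeds $\varepsilon$. Finally, $1/q\ge c\nu/M$, so (13) yields the asserted bound. ∎

For example, take $\ell_\infty^n$ with $\kappa=12n$, $\nu=n^3$, $\mu R^2=16\varepsilon$, and $\delta=10^{-3}\varepsilon$. Up to logarithmic factors, Theorems 1 and 2 show that the complexity for adaptive oracles is $n^4$. If the bias is removed, it is at most $n^{3+11/13}$. If the noise is removed, it is at most $n^3$.

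The last theorem shows that a power of $n$ is needed even without bias. Its proof uses smoothed maxima with priorities, in the tradition of [23], placed on the intervals of a binary indexed tree.

**Theorem 3.** *Let (12) hold, $\delta=0$, and $n\ge C\Lambda^3$. There is a norm on $\mathbb R^n$, depending on $n$ and $\nu$, in which every method that solves (1) for stationary oracles needs at least*

$$\frac{c\,n^{1/3}}{\Lambda^4}\cdot\frac{\sigma^2}{\mu\varepsilon}$$

*calls.*

**Proof.** Let $N$ be the largest power of two not exceeding $c_1n^{1/3}/\Lambda$, where $c_1$ is a small absolute constant. Put $p=1+\log_2N\le2\Lambda$ and $\eta=1/(100Np)$. Rescale so that $\mu=1/p$ and $\varepsilon=1/4$.

Split $x$ into $N$ groups $x_i$, each of dimension at least $\lfloor n/N\rfloor$, and set $\|x\|=\max_i|x_i|$. The random blocks are independent uniform unit vectors $u_i$, one in each group. Write $y_i=\langle u_i,x_i\rangle$.

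*The penalties.* For $t\le N$ and $v\in\mathbb R^t$, let

$$P_t(v)=\max_{\theta\ge0}\left\{\sum_{j=1}^t\theta_j(v_j-5\eta j)-\frac{\langle\alpha,\theta\rangle^2}{20}-\frac{\|\theta\|_r^2}{20t}\right\},\qquad \alpha_j=1+\frac jt,\quad r=1+\frac1p.$$

Then $0\le P_t(v)\le5(\max_jv_j)_+^2$. The function $\|\theta\|_r^2/2$ is $(r-1)$-strongly convex in $\ell_r$ [24], and $\|\theta\|_1\le2\|\theta\|_r$. Hence $P_t$ is $40tp$-smooth in $\ell_\infty$.

The maximizer $\theta=\nabla P_t(v)$ satisfies

$$10(v_j-5\eta j)\le\alpha_j\langle\alpha,\theta\rangle+\|\theta\|_1/t\quad\text{for all }j,$$

$$10(v_j-5\eta j)\ge\alpha_j\langle\alpha,\theta\rangle\quad\text{if }\theta_j>0.$$

Since $\langle\alpha,\theta\rangle\ge\|\theta\|_1$, these conditions imply:

(a) $\|\theta\|_1\ge2(v_t-5\eta t)$;

(b) $\theta_j\le10(v_j-5\eta j)_+$;

(c) $\theta_j=0$ if $j\ge2$ and $v_j<v_{j-1}+5\eta$.

*The chain.* Let $t_i$ be the largest power of two dividing $i$, and put $a_i=i-t_i$. Every index lies in at most $p$ of the intervals $(a_i,i]$, so $\sum_it_i\le Np$. Iterating $i\mapsto a_i$ reaches 0 in at most $p$ steps. With $z_0=1$, define

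$$\Psi(y)=\min_{z\in[0,1]^N}\sum_{i=1}^N\left[z_i^2-2y_iz_i+(z_i-z_{a_i})^2+16\eta t_iz_i+P_{t_i}(v^i)\right],$$

where $v_j^i=z_i+z_{a_i}-2y_{a_i+j}$ for $1\le j\le t_i$.

The function $f_0(x)=|x|^2+\Psi(y)$ is the minimum over $z$ of a jointly convex function plus

$$\sum_i|x_i-z_iu_i|^2+\sum_i(z_i-z_{a_i})^2.$$

On an increment $(h,z')$ with $z'_0=0$, this quadratic form is at least $\|h\|^2/(p+1)$. To see this, follow the links from $i$ to 0 and apply the Cauchy–Schwarz inequality. Thus $f_0$ is nonnegative and $1/p$-strongly convex.

Similarly, $|y|^2+\Psi(y)$ is convex. Minimization over $z$ preserves the smoothness bound $2N+160p\sum_it_i$. Hence $\nabla\Psi$ is $O(Np^2)$-Lipschitz from $\ell_\infty$ to $\ell_1$.

We claim that

$$|y_j|\le\eta\ \ \forall j>k\quad\Longrightarrow\quad|\partial_{k+1}\Psi(y)|\le20p,\quad\partial_j\Psi(y)=0\ \ \forall j>k+1.\tag{15}$$

Minimize over $z$ with the extra condition $z_i=0$ for $i>k$, and put $\theta^i=\nabla P_{t_i}(v^i)$. By (a), the derivative of the minimized sum in $z_i$, $i>k$, is at least

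$$-2\eta-2z_{a_i}+16\eta t_i+2(z_{a_i}-2\eta-5\eta t_i)\ge0.$$

So this $z$ is also the minimizer over the whole cube. For $j>k$, it follows that

$$\partial_j\Psi=-2\sum_{i:\,a_i<j\le i}\theta^i_{j-a_i}.$$

Terms with $a_i>k$ vanish by (b). Terms with $a_i\le k$ vanish by (c) if $j>k+1$, and are at most 10 by (b) if $j=k+1$. This proves (15). In particular, in the region of (15), $\Psi$ and $\nabla\Psi$ depend only on $y_1,\dots,y_{k+1}$.

*The objective.* Put $A=500N$, let $U$ be uniform on $[-A,A]$, and define

$$\Omega(x)=A\Big(\sum_i(|x_i|-2)_+^2-2\Big),\qquad f(x)=|x|^2+\mathbb E_U\max\{\Psi(y),\Omega(x)+U\}.$$

This function is $1/p$-strongly convex, and $f\ge f_0$. We have $-2N\|x\|\le\Psi(y)\le N+5N(1+2\|x\|)^2$. Therefore $f=f_0$ for $\|x\|\le2$, and $f=|x|^2+\Omega(x)\ge16$ for $\|x\|\ge4$.

The gradient is

$$\nabla f=2x+\pi\sum_i\partial_i\Psi(y)u_i+(1-\pi)\nabla\Omega,\qquad \pi=\mathbb P\{U\le\Psi(y)-\Omega(x)\}.\tag{16}$$

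Here $\pi$ is $1/(2A)$-Lipschitz in $\Psi-\Omega$. For $\|x\|\le4$, both $\|\nabla\Psi\|_1$ and $\|\nabla\Omega\|_*$ are $O(N^2)$. Hence $f$ is $O(N^3)$-smooth, and its condition number $O(N^3p)$ is at most $n$ for small $c_1$.

At $\bar x=(u_1,\dots,u_N)$, the choice $z=(1,\dots,1)$ gives $f(\bar x)\le16\eta Np=0.16$. Strong convexity then gives $\|x^*\|\le2\sqrt p\le R$. Since $a_N=0$, every $x$ with $|y_N|\le\eta$ satisfies $f(x)\ge(1-\eta)^2/2>f^*+\varepsilon$.

*The oracle.* Let $k(x)$ be the last index with $|y_k|>\eta$, or 0 if there is none. If $\|x\|\ge4$ or $k(x)=N$, the answer is exact. Otherwise, put $k=k(x)$. Define $(\tilde f,\tilde g)$ by substituting $(y_1,\dots,y_k,0,\dots,0)$ for $y$ in the formulas for $f$ and $\nabla f$, and dropping the term with $u_{k+1}$ in (16).

The dropped term has dual norm at most $20p$. The substitution changes $\nabla\Psi$ by $O(Np^2\eta)=O(p)$ in $\ell_1$, and it changes $\pi$ by $O(p\eta/N)$. Thus $\|\nabla f-\tilde g\|_*\le Cp$. The oracle returns

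$$(F,G)=(\tilde f,\tilde g)+\frac\xi q\big((f,\nabla f)-(\tilde f,\tilde g)\big),\qquad q=\min\{1,C^2p^2/\sigma^2\}.$$

It is stationary and unbiased, with variance at most $\sigma^2$.

In the ideal run, $k(x)$ is computed from the disclosed vectors only, and $(f,\nabla f)$ is computed with $y_j$ replaced by 0 for $j>k(x)+1$. By (15), the two runs coincide as long as every query with $\|x\|<4$ has $|y_j|\le\eta$ for all undisclosed $j$.

By concentration on the sphere, one such inequality fails with probability at most

$$2\exp(-\lfloor n/N\rfloor\eta^2/32)\le2(n\nu)^{-6}$$

for small $c_1$. A union bound over the $T+1$ queries and $N$ indices gives a failure probability of at most $1/4$. If there is no failure and $u_N$ is undisclosed, the output has $\|\hat x\|\ge4$ or $|y_N|\le\eta$. In both cases its error exceeds $\varepsilon$.

Finally, $\sigma^2=\nu/(4p)$, so $N/(4q)\ge cN\nu/p^3$. Together with (13), this proves the theorem. ∎
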